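\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}

\title{Time-Optimality of Binary Protocols for Time-Varying Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the signum zero-gradient-sum (ZGS) algorithm for time-varying distributed optimization, the coupling gain is a rate limit on each link. This paper asks how much slower the algorithm is than the fastest centralized controller obeying the same limits. Consider $N$ agents with scalar strongly convex costs whose drift uses at most a fraction $\rho<1$ of the link rates. The worst ratio of the two settling times is $\Theta(N^{1+\rho})$ on unit-weight graphs, and exactly $\sum_{k=0}^{N-2}(2/(1-\rho))^k$ on weighted graphs. It equals one precisely on paths and cycles with equal weights. No odd monotone coupling has a smaller ratio, even with exact relative states. The dependence on $N$ is then removed by a binary protocol with memory. In every dimension and on every connected graph, this protocol meets any prescribed deadline that a centralized controller can guarantee. If the deadline is too short, it still settles within $8/(1-\rho)$ times the minimum time.
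\end{abstract}

\begin{IEEEkeywords}
Finite-time convergence, time-varying distributed optimization, time-optimal control, binary information, competitive ratio.
\end{IEEEkeywords}

\section{Introduction}

In time-varying distributed optimization (TVDO), a network of agents follows the minimizer of a sum of private costs that change with time. Its two standard forms are time-varying distributed consensus optimization (TVDCO) and the time-varying distributed optimal resource allocation problem (TV-DORAP). Signum couplings and their adaptive variants can drive the tracking error to zero \cite{Chen2012,Rahili2017,Jiang2024}. Shi, Wen and Yu \cite{Shi2023} placed such a coupling inside the zero-gradient-sum (ZGS) method of \cite{Lu2012}. They obtained finite-time (FT) tracking for both problems, with nonidentical Hessians and with only the signs of relative states.

As noted in \cite[Remark 3]{Shi2023}, that analysis provides only a worst-case estimate of the settling time. The time can be shortened by raising the gain, and it can be assigned in advance through time-varying gains \cite{PT2027}. It should therefore be judged against a budget. In the algorithm of \cite{Shi2023} the budget is concrete: link $\{i,j\}$ transfers a conserved quantity between its endpoints at a rate of at most $\alpha a_{ij}$. In TV-DORAP this quantity is the resource itself. The algorithm uses every link at full rate whenever its endpoints disagree. \emph{Is this the fastest way to use the links, and if not, is binary information to blame?}

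The closest results concern static problems with identical Hessians. In that case the dynamics on the ZGS manifold is the total variation flow on the graph. Its extinction time is at least a dual norm of the initial state, with equality when the flow yields a spectral decomposition \cite{Bungert2021}. A diagonal dominance condition guarantees such a decomposition \cite{Burger2016}. On general graphs the flow can differ from total variation regularization \cite{Kirisits2019}. In load balancing, local token passing has a time bound that is tight for the worst initial load \cite{Ghosh1999}. On rings, a local rule is within a factor of four of the centralized optimum for every initial load, up to an additive term \cite{Gehrke1997}. These works do not determine the ratio to the optimum on general graphs, and they cover neither nonquadratic nor time-varying costs. This paper makes the following contributions.
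\begin{enumerate}
\item For scalar time-varying costs, the settling time of the algorithm of \cite{Shi2023} is bounded in terms of the minimum time, with a factor independent of the Hessians. If the drift uses a fraction $\rho$ of the link rates, the worst factor on unit-weight graphs has the sharp order $N^{1+\rho}$. On weighted graphs it is determined exactly.
\item The graphs on which the algorithm is time-optimal are classified. On every graph, the signum function is shown to be a best odd monotone coupling.
\item A binary protocol with memory is proposed whose factor is independent of the graph, the dimension and the Hessians. It is exactly time-optimal when the minimum time is supplied as its deadline.
\end{enumerate}

Section \ref{sec-pre} collects notation and two facts about cuts. Section \ref{sec-main} states the problem and the results, Section \ref{sec-ex} works out two examples, and Section \ref{sec-con} concludes. All proofs are in the Appendix.

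\section{Preliminaries}\label{sec-pre}

\subsection{Notation and Network Representation}
Throughout, $\mathcal G$ is a connected undirected graph with node set $\mathcal V$, $N\ge2$ nodes, $m$ edges and edge weights $a_{ij}>0$. We put $a_{ij}=0$ for nonadjacent nodes. Let $B_0$ be the weighted incidence matrix for some orientation, and let $B=B_0\otimes I_n$. The blocks of a flow $u\in\mathbb R^{mn}$ are written $u_{ij}=-u_{ji}$, so that $(Bu)_i=\sum_j a_{ij}u_{ij}$ is the net outflow at node $i$. The range of $B$ is
\[
\mathcal Z=\Big\{v\in\mathbb R^{Nn}:\sum\nolimits_i v_i=0\Big\}.
\]
The componentwise set-valued sign is denoted by $\Sgn$, with $\Sgn(0)=[-1,1]$. Equations containing $\sgn$ are read as differential inclusions with $\Sgn$. Their right-hand sides below are bounded, and global solutions exist by \cite[\S7]{Filippov1988}. Gradients and Legendre--Fenchel conjugates $f^*$ are taken with respect to the first argument.

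\subsection{Flows and Cuts}
Given a gain $\alpha>0$, define a norm on $\mathcal Z$ by
\[
\|v\|_*=\min\{\|u\|_\infty:\ \alpha Bu=v\}.
\]
This is the least time in which the links can carry away the imbalance $v$. By H\"older's inequality,
\begin{equation}\label{holder}
|\xi^Tv|\le\alpha\|v\|_*\|B^T\xi\|_1,\quad \xi\in\mathbb R^{Nn}.
\end{equation}
For $S\subset\mathcal V$, put $v(S)=\sum_{i\in S}v_i$ and $c(S)=\alpha\sum_{i\in S,j\notin S}a_{ij}$.

\begin{lem}[\cite{Gale1957}]\label{lem-gale}
If $n=1$ and $v\in\mathcal Z$, then $\|v\|_*$ is the maximum of $v(S)/c(S)$ over the nonempty proper subsets $S$ of $\mathcal V$.
\end{lem}

\begin{lem}[\cite{Gomory1961}]\label{lem-gh}
There is a tree on $\mathcal V$ with the following property. If its $k$th edge is deleted, either remaining component $S_k$ minimizes $c(S)$ among all sets $S$ separating the endpoints of that edge.
\end{lem}

We fix such a tree, put $\omega_k=c(S_k)$, and number its edges so that $\omega_1\le\dots\le\omega_{N-1}$.

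\section{Problem statement and methodology}\label{sec-main}
We begin with the minimum settling time under link rate limits. The algorithm of \cite{Shi2023} is then compared with it, and a faster protocol is designed.

\subsection{Minimum Settling Time Under Link Rate Limits}
Consider the TVDCO problem
\begin{equation}\label{tvdco}
\min_{x\in\mathbb R^n}\ \sum\nolimits_{i}f_i(x,t).
\end{equation}

\begin{ass}\label{ass-f}
The Hessians $H_i$ of $f_i$ satisfy $\underline\theta I_n\le H_i(x,t)\le\bar\theta I_n$ for some $\underline\theta,\bar\theta>0$. Both $\nabla f_i$ and $H_i$ are locally Lipschitz in $(x,t)$.
\end{ass}

Under this assumption $\nabla f_i^*(\cdot,t)$ is the inverse of $\nabla f_i(\cdot,t)$. The maps $\nabla f_i^*$ and $\nabla^2f_i^*$, the minimizer $x^*(t)$ of \eqref{tvdco}, and the vector of optimal gradients
\[
g(t)=[\nabla f_i(x^*(t),t)]_{i\in\mathcal V}\in\mathcal Z
\]
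are all locally Lipschitz.

\begin{ass}\label{ass-rho}
For a given $\rho\in[0,1)$, $\|\dot g(t)\|_*\le\rho$ for almost every $t$.
\end{ass}

Thus staying at the optimum takes at most a fraction $\rho$ of the link rates. A cut condition of this type is used for dynamic load balancing in \cite{Anshelevich2008}. We abbreviate
\[
\beta=\frac{1-\rho}{1+\rho},\quad q=\frac2{1-\rho}=1+\frac1\beta,\quad p=\frac{1+\rho}2=\frac1{1+\beta}.
\]

The algorithm of \cite{Shi2023} is
\begin{align}
H_i\dot x_i&=-\varphi_i(z_i)-\partial_t\nabla f_i-\alpha\sum\nolimits_j a_{ij}\sgn(x_i-x_j),\nonumber\\
\dot z_i&=-\varphi_i(z_i),\qquad z_i(0)=\nabla f_i(x_i(0),0).\label{zgs}
\end{align}
The auxiliary subsystem is FT stable, so $z(t)=0$ from some time $T_z$ on. If $z(0)=0$, then $T_z=0$. In the variables $y_i=\nabla f_i(x_i,t)-z_i$, system \eqref{zgs} becomes the plant
\begin{equation}\label{plant}
\dot y=-\alpha Bu,\quad y(0)=0,\quad x_i=\nabla f_i^*(y_i+z_i,t)
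\end{equation}
under the feedback $u\in\Sgn(B^Tx)$. We take this inclusion as the meaning of \eqref{zgs}.

An \emph{admissible control} is any measurable $u$ with $\|u(t)\|_\infty\le1$, applied to \eqref{plant} with $z=0$. The \emph{settling time} $T$ of a trajectory is the infimum of the times after which $x_i(t)=x^*(t)$ for all $i$. We write $e=y-g$. When $z=0$, all agents are at the optimum if and only if $e=0$. Finally, let
\[
T^*=\|g(0)\|_*/(1-\rho).
\]

\begin{lem}\label{lem-opt}
Let Assumptions \ref{ass-f} and \ref{ass-rho} hold and let $T^*>0$. Some admissible control, computed from $g(0)$ and the current value of $\dot g$, has $T\le T^*$. Every admissible control has $T\ge\beta T^*$. If the costs evolve as
\begin{equation}\label{runaway}
f_i(x,t)=f_i(x,0)+\rho t\,g_i(0)^Tx/\|g(0)\|_*,
\end{equation}
then every admissible control has $T\ge T^*$.
\end{lem}
\begin{IEEEproof}
See Appendix A.
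\end{IEEEproof}

Hence $T^*$ is the least settling time that a centralized controller can guarantee from the given initial costs. Knowing the future costs gains at most a factor $1/\beta$.

\begin{remark}
Assumption \ref{ass-rho} follows from the hypotheses of \cite[Theorem 2]{Shi2023}, which include $\|\partial_t\nabla f_i\|\le\kappa$ and $\alpha>\alpha_0:=\kappa\sqrt{N\bar\theta/(\underline\theta\lambda_2)}$. Here $\lambda_2$ is the least positive eigenvalue of $B^TB$. Indeed, $\dot g_i=\partial_t\nabla f_i+H_i\dot x^*$ and $\sum_i\dot g_i=0$ give $\sum_i\dot g_i^TH_i^{-1}(\dot g_i-\partial_t\nabla f_i)=0$. By the Cauchy--Schwarz inequality, $\|\dot g\|^2\le N\kappa^2\bar\theta/\underline\theta$. Therefore $\|\dot g\|_*\le\|\dot g\|/(\alpha\sqrt{\lambda_2})\le\alpha_0/\alpha<1$.
\end{remark}

\subsection{Competitive Ratio of the Signum ZGS Algorithm}
In this subsection $n=1$. Costs that are separable across coordinates can be treated one coordinate at a time.

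\begin{thm}\label{thm-upper}
Let Assumptions \ref{ass-f} and \ref{ass-rho} hold. Given $z(\cdot)$, algorithm \eqref{zgs} has a unique solution, and
\begin{equation}\label{upper}
T\le\Gamma T_z+\beta(\Gamma-1)T^*,
\end{equation}
where
\[
\Gamma=\prod_{k=1}^{N-1}\Big(1+\frac{\omega_k}{\beta\omega_k+\sum_{l<k}\omega_l}\Big)\le q^{N-1}.
\]
If all weights equal one and every cut has at most $\bar m$ edges, then \eqref{upper} also holds with $\Gamma=q\,\bar m^{p}$.
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{definition}
The \emph{competitive ratio} $R_\rho(\mathcal G)$ is the supremum of $T/T^*$ for algorithm \eqref{zgs} with $z(0)=0$. It is taken over all scalar costs that satisfy Assumptions \ref{ass-f} and \ref{ass-rho} and have $T^*>0$.
\end{definition}

The ratio does not depend on $\varphi_i$, and rescaling time shows that it does not depend on $\alpha$. It is at least one by Lemma \ref{lem-opt}. The next result shows that both estimates in Theorem \ref{thm-upper} are sharp in the worst case.

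\begin{thm}\label{thm-sharp}
Let $N\ge2$ and $0\le\rho<1$.
\begin{enumerate}
\item Over all weighted graphs with $N$ nodes,
\[
\sup\nolimits_{\mathcal G}R_\rho(\mathcal G)=1+q+\dots+q^{N-2}.
\]
\item There is an absolute constant $C_0>0$ such that, over all unit-weight graphs with $N$ nodes,
\[
C_0N^{1+\rho}\le\max\nolimits_{\mathcal G}R_\rho(\mathcal G)\le N^{1+\rho}.
\]
\item For infinitely many $N$, there are a unit-weight graph and costs with $H_i\equiv1$ for which $T\ge N^{0.47}T^*>0$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}
The delay arises as follows. While a strong link drains a surplus, a weaker link next to it moves part of that surplus in the wrong direction. The drift assists this transfer and opposes its later reversal, so the reversal takes about $1/\beta$ times as long. Meanwhile a still weaker link is misled in the same way. All the lower bounds use quadratic costs of the form \eqref{runaway}, whose Hessians are constant. In part 2 these Hessians differ greatly between agents. Part 3 with $\rho=0$ shows that even plain signum consensus with unit weights can be polynomially slower than optimal, in contrast with the result for rings in \cite{Gehrke1997}.
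\end{remark}

\begin{thm}\label{thm-class}
For each $\rho\in[0,1)$, $R_\rho(\mathcal G)=1$ if and only if $\mathcal G$ is a path or a cycle with equal weights.
\end{thm}
\begin{IEEEproof}
See Appendix D.
\end{IEEEproof}

For static costs with identical constant Hessians, the sufficiency part follows from \cite{Burger2016,Bungert2021}. Theorem \ref{thm-class} extends it to all costs considered here and supplies the converse. We show next that finer measurements alone do not remove the delay.

\begin{prop}\label{prop-psi}
Let $\psi:\mathbb R\to[-1,1]$ be odd and nondecreasing, with its jumps filled in. If $\sgn$ is replaced by $\psi$ in \eqref{zgs}, the competitive ratio on any graph $\mathcal G$ is at least $R_\rho(\mathcal G)$.
\end{prop}
\begin{IEEEproof}
See Appendix E.
\end{IEEEproof}

\begin{remark}\label{rem-vector}
Theorem \ref{thm-upper} does not extend to nonseparable costs under the present assumptions. This is seen by adapting a counterexample for sign descent from \cite{Karimireddy2019}. Take $N=n=2$, $\alpha a_{12}=1$, $z=0$ and $f_{1,2}=\frac12x^TH(t)x\mp(4,4)x$. Then $g$ is constant and $\dot e_1\in-\Sgn(H^{-1}e_1)$ with $e_1(0)=(4,4)^T$. Let $H^{-1}$ alternate on unit intervals between
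$\left[\begin{smallmatrix}10&-3\\-3&1\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}1&-3\\-3&10\end{smallmatrix}\right]$,
with linear transitions of total duration at most $1/4$. Outside the transitions, the velocity on $(2,6)^2$ alternates between $(-1,1)$ and $(1,-1)$. Thus $e_1$ stays within $\ell_\infty$ distance $1/2$ of the segment from $(4,4)$ to $(3,5)$, and $T=\infty$.
\end{remark}

\subsection{Nearly Time-Optimal Algorithm for TVDCO and TV-DORAP}
Now let $n$ be arbitrary. The design principle is that neighbors compare the states they are heading for, in place of their current states.

Choose a deadline $\delta>0$ and divide time into epochs by $t_0=0$ and $t_k=(2q)^{k-1}\delta$ for $k\ge1$. Agent $i$ starts from $y_i(0)=0$. It keeps two accumulators $v_i,w_i\in\mathbb R^n$, which are reset to zero at each $t_k$. For $t_k<t\le t_{k+1}$ it computes
\begin{subequations}\label{look}
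\begin{align}
\eta_i&=y_i(t_k)+\frac{t_{k+1}-t_k}{t-t_k}\,v_i,\label{look-eta}\\
\xi_i&=\nabla f_i^*(\eta_i,t_k),\qquad \zeta_i=\nabla f_i^*(\eta_i+w_i,t),\\
\dot v_i&=-(1-\rho)\alpha\sum\nolimits_j a_{ij}\sgn(\xi_i-\xi_j),\\
\dot w_i&=-\rho\alpha\sum\nolimits_j a_{ij}\sgn(\zeta_i-\zeta_j),\\
y_i&=y_i(t_k)+v_i+w_i,\qquad x_i=\nabla f_i^*(y_i,t).
\end{align}
\end{subequations}
Equation \eqref{look-eta} extrapolates the average of $\dot v_i$ to the end of the epoch. The accumulator $v$ removes the error present at $t_k$, while $w$ compensates for the drift since $t_k$. The total flow is a convex combination of two signs, so it is an admissible control for \eqref{plant}. Each link uses two comparisons per coordinate, or one if $\rho=0$.

\begin{thm}\label{thm-look}
Let Assumptions \ref{ass-f} and \ref{ass-rho} hold. For every $n$ and every graph, all solutions of \eqref{look} satisfy
\[
T\le\begin{cases}\delta,&\text{if }\delta\ge T^*,\\ 8T^*/(1-\rho),&\text{if }\delta<T^*.\end{cases}
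\]
\end{thm}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

Next consider the TV-DORAP
\[
\min\ \sum\nolimits_i C_i(r_i,t)\quad\text{s.t.}\quad\sum\nolimits_i r_i=\sum\nolimits_i d_i(t),
\]
where the $C_i$ satisfy Assumption \ref{ass-f} and the demands $d_i$ are locally Lipschitz. Let $r^*(t)$ be its solution. Following \cite{Shi2023}, introduce the dual costs $f_i(x,t)=C_i^*(x,t)-x^Td_i(t)$. They satisfy Assumption \ref{ass-f}, and
\begin{equation}\label{dual}
\nabla f_i^*(y_i,t)=\nabla C_i(d_i(t)+y_i,t),\quad g_i=r_i^*-d_i.
\end{equation}
Here $y_i$ is the net import of agent $i$, and $\alpha a_{ij}$ is the ramp limit of the exchange on a link. Theorem \ref{thm-look} gives the following result.

\begin{corollary}
Suppose that $g=r^*-d$ satisfies Assumption \ref{ass-rho}. Run \eqref{look} with \eqref{dual} and set $r_i=d_i+y_i$. Then the coupled constraint holds at all times, and $r(t)=r^*(t)$ from the time given in Theorem \ref{thm-look} onward.
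\end{corollary}

\begin{remark}
Protocol \eqref{look} uses no Hessians and no time derivatives of the costs, and it covers the example in Remark \ref{rem-vector}. For TV-DORAP it only evaluates marginal costs, whereas the dual algorithm of \cite{Shi2023} solves a local optimization problem at each instant. For TVDCO it has to evaluate $\nabla f_i^*$. It also needs a common clock and the bound $\rho$. The compared quantities $\xi_i,\zeta_i$ are internal variables, which may jump at the times $t_k$. Only the transfers are rate limited. The protocol therefore suits the comparison of prices better than the sensing of physical positions.
\end{remark}

\begin{remark}
Three known ideas enter the design. The averaging in \eqref{look-eta} is that of continuous-time fictitious play \cite{Harris1998}. A separate disturbance channel that starts on its sliding manifold comes from integral sliding mode control \cite{Utkin1996}. Geometric epochs are standard in online search \cite{Baeza1993}. The point established here is that the extrapolated state is \emph{exact} throughout every epoch that is long enough for a centralized controller.
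\end{remark}

\section{Numerical examples}\label{sec-ex}
Both examples are evaluated in closed form, with $\alpha=1$, $z=0$ and $H_i\equiv1$.

In the first example, three agents with static costs lie on a path with weights $1$ and $\frac15$, and $x(0)=(-1,\frac45,\frac15)$. Using both links at full rate toward the first agent gives $T^*=1$. Algorithm \eqref{zgs} instead starts with velocity $(1,-\frac65,\frac15)$, so the weak link works in the wrong direction. It reverses at $t=\frac37$, and the velocity becomes $(1,-\frac45,-\frac15)$. The first two agents merge at $t=\frac{19}{21}$, and all three meet at $T=\frac{13}7$. Protocol \eqref{look} with $\delta=1$ gives $x(t)=(1-t)x(0)$ on $[0,1]$.

In the second example, twelve agents lie on a path whose successive weights decrease by a factor of five. The costs are those of Lemma \ref{lem-path} below, so $T^*=1$. For algorithm \eqref{zgs}, that lemma gives
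\begin{align*}
T&\ge\tfrac{20}7\big(\tfrac{25}{17}\big)^9-1>90&&\text{if }\rho=0,\\
T&\ge\tfrac13\Big(\tfrac{80}{11}\big(\tfrac{25}{13}\big)^9-1\Big)>870&&\text{if }\rho=\tfrac12.
\end{align*}
With the same link rates and any $\delta\le1$, protocol \eqref{look} settles by times $8$ and $16$, respectively.

\section{Conclusion}\label{sec-con}
For scalar costs, the signum ZGS algorithm is time-optimal only on uniform paths and cycles. Its worst loss is of order $N^{1+\rho}$ with unit weights, and exponential with base $2/(1-\rho)$ for general weights. Binary information is not the cause, since comparing extrapolated states reduces the loss to at most $8/(1-\rho)$ in every dimension. We do not know whether this factor can be improved. The exact exponent for unit weights and identical constant Hessians, which lies between $0.47$ and $1+\rho$, is also left open, as are the effects of sampling and noise on \eqref{look}.

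\section*{Appendix}
\setcounter{subsection}{0}

Every trajectory of \eqref{plant} with $\|u\|_\infty\le1$ satisfies $\|y(t)\|_*\le t$. By Assumption \ref{ass-rho},
\begin{equation}\label{growth}
\|e(t)\|_*\le(1-\rho)T^*+(1+\rho)t=(1+\rho)\tau,
\end{equation}
where $\tau:=t+\beta T^*$.

\subsection{Proof of Lemma \ref{lem-opt}}
Take $\dot y=\dot g+g(0)/T^*$ on $[0,T^*]$ and $\dot y=\dot g$ afterward. Then $\|\dot y\|_*\le1$, so $\dot y$ is produced by a flow in $[-1,1]^{mn}$. Choosing the one of least Euclidean norm makes the control measurable. It gives $e(t)=0$ for $t\ge T^*$.

For any admissible control with $T<\infty$,
\[
T\ge\|y(T)\|_*=\|g(T)\|_*\ge\|g(0)\|_*-\rho T,
\]
so $T\ge\beta T^*$. Under \eqref{runaway} the minimizer is constant, because $g(0)\in\mathcal Z$. Hence $\|g(T)\|_*=\|g(0)\|_*+\rho T$, which gives $T\ge T^*$.

\subsection{Proof of Theorem \ref{thm-upper}}
We use the fact that the positive part of a Lipschitz function $a(t)$ has derivative $\mathbf 1_{\{a>0\}}\dot a$ almost everywhere.

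\emph{Uniqueness.} This is the usual $\ell_1$ contraction argument. Let $y,\tilde y$ be two solutions. Since $\nabla f_i^*$ is strictly increasing, $S=\{i:y_i>\tilde y_i\}$ equals $\{i:x_i>\tilde x_i\}$. On an edge with $i\in S$ and $j\notin S$ we have $x_i-x_j>\tilde x_i-\tilde x_j$, and hence $u_{ij}\ge\tilde u_{ij}$. Therefore $\sum_i(y_i-\tilde y_i)^+$ is nonincreasing and remains zero. By symmetry, $y=\tilde y$.

\emph{A differential inequality.} For $t\ge T_z$, let
\[
P=\{i:e_i>0\}=\{i:x_i>x^*\},\qquad V=e(P).
\]
Since $e\in\mathcal Z$, $V=0$ if and only if $e=0$. Every edge leaving $P$ has $u_{ij}=1$, so $\dot y(P)=-c(P)$. Lemma \ref{lem-gale} gives $|\dot g(P)|\le\rho c(P)$. Thus, almost everywhere,
\[
\dot V\le-(1-\rho)c(P).
\]
In particular, $V$ stays zero once it vanishes. This settles the case $T_z=T^*=0$. Otherwise $\tau>0$ for $t\ge T_z$, and $U=V/((1+\rho)\tau)$ satisfies
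\begin{equation}\label{Udot}
\tau\dot U\le-\beta c(P)-U.
\end{equation}

Suppose that $0=\Lambda_0<\dots<\Lambda_K$ and $\gamma_1,\dots,\gamma_K>0$ are such that, at all times $t\ge T_z$,
\begin{equation}\label{bands}
U\le\Lambda_K,\qquad U>\Lambda_{k-1}\ \Longrightarrow\ c(P)\ge\gamma_k.
\end{equation}
Since $U$ is nonincreasing, the times with $U\in(\Lambda_{k-1},\Lambda_k]$ form an interval. By \eqref{Udot}, $\tau(U+\beta\gamma_k)$ is nonincreasing on it. So $\tau$ grows there by a factor of at most $(\Lambda_k+\beta\gamma_k)/(\Lambda_{k-1}+\beta\gamma_k)$. Multiplying these factors gives
\begin{equation}\label{product}
T+\beta T^*\le(T_z+\beta T^*)\prod_{k=1}^K\frac{\Lambda_k+\beta\gamma_k}{\Lambda_{k-1}+\beta\gamma_k}.
\end{equation}

\emph{General weights.} Let $I$ index the edges of the tree in Lemma \ref{lem-gh} that have exactly one endpoint in $P$. That lemma gives $c(P)\ge\omega_k$ for all $k\in I$. Comparing increments along the tree edges shows that the indicator of $P$ is a constant plus $\sum_{k\in I}\pm\mathbf 1_{S_k}$. Since $e\in\mathcal Z$, it follows that $V\le\sum_{k\in I}|e(S_k)|$. By \eqref{growth} and Lemma \ref{lem-gale},
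\[
U\le\sum\nolimits_{k\in I}\omega_k.
\]
If $U>\omega_1+\dots+\omega_{k-1}$, then $I$ contains an index of at least $k$, and so $c(P)\ge\omega_k$. Hence \eqref{bands} holds with $K=N-1$, $\gamma_k=\omega_k$ and $\Lambda_k=\omega_1+\dots+\omega_k$. Now \eqref{product} is \eqref{upper}, and each factor is at most $1+1/\beta=q$.

\emph{Unit weights.} Here $c(P)/\alpha$ is an integer not exceeding $K=\lfloor\bar m\rfloor$, and $U\le c(P)$ by \eqref{growth} and Lemma \ref{lem-gale}. So \eqref{bands} holds with $\Lambda_k=\gamma_k=\alpha k$. Since $(1-1/k)^p\le1-p/k$, the product in \eqref{product} is
\[
\prod_{k=1}^{K}\frac k{k-p}\le\frac1{1-p}\prod_{k=2}^{K}\Big(\frac k{k-1}\Big)^p\le q\,\bar m^p.
\]

\subsection{Proof of Theorem \ref{thm-sharp}}
The upper bounds follow from Theorem \ref{thm-upper} with $T_z=0$. For part 1, use $\beta=1/(q-1)$. For part 2, take $\bar m=N^2/4$ and note that $\beta q\bar m^p=(1+\beta)(N/2)^{1+\rho}\le N^{1+\rho}$. For the lower bounds we set $\alpha=1$ and use two lemmas.

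\begin{lem}\label{lem-path}
Consider the path on $0,\dots,K$ in which edge $\{k-1,k\}$ has weight $c_k$, and put $c_0=c_{K+1}=0$. Let $h_k>0$ and
\[
f_k(x,t)=\tfrac12h_kx^2-(1-\rho+\rho t)(c_k-c_{k+1})x.
\]
Suppose that the numbers $\mu_k=(c_k-c_{k+1})/h_k$ satisfy $\mu_1>\dots>\mu_K>\mu_{K+1}:=0$. Then Assumptions \ref{ass-f} and \ref{ass-rho} hold, $T^*=1$, and \eqref{zgs} with $z=0$ satisfies
\begin{equation}\label{lower}
T+\beta\ge\beta\prod_{k=1}^K\frac{(1+\beta)c_k}{\beta c_k+c_{k+1}+h_k\mu_{k+1}}.
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $x^*=0$ and $\sum_{j\ge k}g_j=-(1-\rho+\rho t)c_k$. On a path these sums determine the flow, so $\|\dot g\|_*=\rho$ and $T^*=1$. The dynamics is
\[
h_k\dot x_k=c_k(u_k+\rho)-c_{k+1}(u_{k+1}+\rho),
\]
where $u_k\in\Sgn(x_{k-1}-x_k)$. Put $X_k=x_k/(1+\rho)$ and $\nu_k=(\beta c_k+c_{k+1})/h_k$. For $k\ge1$ we always have $\dot X_k\ge-\nu_k$. Moreover, $\dot X_k=\mu_k$ while $u_j=1$ for all $j\ge k$. Define
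\[
\tau_1=\beta,\qquad \tau_{k+1}=\frac{\mu_k+\nu_k}{\mu_{k+1}+\nu_k}\,\tau_k>\tau_k.
\]
We claim that, for $k\le K$, $X_j=\mu_j\tau_k$ for all $j\ge k$ at the moment $\tau=\tau_k$. For $k=1$ this is the condition $y(0)=0$. If it holds for $k$, then for $\tau_k\le\tau<\tau_{k+1}$,
\begin{equation}\label{above}
X_k\ge\mu_k\tau_k-\nu_k(\tau-\tau_k)>\mu_{k+1}\tau.
\end{equation}
Let $k<K$. The ordering $X_k>\dots>X_K$ holds at $\tau_k$. As long as it holds, $X_j=\mu_j\tau$ for all $j>k$. By \eqref{above} and the ordering of the $\mu_j$, it cannot fail before $\tau_{k+1}$. This proves the claim for $k+1$.

For $k=K$, \eqref{above} shows that $x_K>0$ on $[\tau_K,\tau_{K+1})$. Hence $T+\beta\ge\tau_{K+1}$, which is \eqref{lower}.
\end{IEEEproof}

Note that the last factor in \eqref{lower} always equals $q$.

\begin{lem}\label{lem-lift}
In Lemma \ref{lem-path}, let the $c_k$ be integers. Let $N_0,\dots,N_K\ge2$ be integers with $N_{k-1}N_k\ge c_k$. Then there is a unit-weight graph with $N_k$ agents of cost $f_k/N_k$ for each $k$, on which Assumption \ref{ass-rho} holds, $0<T^*\le1$, and \eqref{lower} remains true.
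\end{lem}
\begin{IEEEproof}
Replace node $k$ by a clique of size $N_k$. Join cliques $k-1$ and $k$ by a simple bipartite graph with $c_k$ edges that minimizes the sum of its squared degrees. On each side these degrees differ by at most one. Otherwise an edge could be moved from a node of high degree to one of low degree, keeping its other endpoint.

Given a flow $u$ on the path, put $u_k$ on every edge from clique $k-1$ to clique $k$. The resulting net inflows $b_i$ satisfy $|b_i-b_j|\le2\|u\|_\infty$ within each clique. Inside clique $k$, send $(b_i-b_j)/N_k$ from $i$ to $j$. The lifted flow is bounded by $\|u\|_\infty$, and every node of clique $k$ now receives $(c_ku_k-c_{k+1}u_{k+1})/N_k$.

Lifting the flows that represent $g(0)$ and $\dot g$ proves $T^*\le1$ and Assumption \ref{ass-rho}. Lifting the flow of the path solution gives a trajectory in which all agents of clique $k$ have state $x_k$. It solves \eqref{zgs}, because $\Sgn(0)=[-1,1]$ inside the cliques. By Theorem \ref{thm-upper} it is the only solution.
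\end{IEEEproof}

\emph{Part 1.} In Lemma \ref{lem-path} take $K=N-1$, $h_k=1$ and $c_k=\varepsilon^k$ for $1\le k\le K$, with $0<\varepsilon<1/2$. Every factor in \eqref{lower} tends to $q$ as $\varepsilon\to0$.

\emph{Part 2.} Since $R_\rho\ge1$, we may assume $N\ge11$. Let $L=\lfloor(N/11)^{2/3}\rfloor$. Let $c_1>\dots>c_K$ be the distinct values of $\lceil(L/j)^3\rceil$ for $j=1,\dots,L$. Then $c_1=L^3\ge N^2/968$ and $c_K=1$.

Put $N_k=\lceil\sqrt{c_k}\rceil+1$ for $k\ge1$. If $c_k$ arises from $j$, then $N_k\le(L/j)^{3/2}+2\le3(L/j)^{3/2}$. Hence
\[
N_1+\sum_{k=1}^KN_k\le3L^{3/2}\Big(1+\sum_{j\ge1}j^{-3/2}\Big)<11L^{3/2}\le N.
\]
So $N_0=N-\sum_{k\ge1}N_k\ge N_1$, and the sizes satisfy the conditions of Lemma \ref{lem-lift}.

For $k<K$ let $\ell_k=\ln(c_k/c_{k+1})$, and let $j_k$ be the largest $j$ giving the value $c_k$. Then $c_k\le(1+1/j_k)^3c_{k+1}+1$, so $\ell_k\le3/j_k+1/c_{k+1}$. The $j_k$ are distinct positive integers, and so are the $c_{k+1}$. The triangle inequality in $\ell_2$ gives
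\[
\sum\nolimits_{k<K}\ell_k^2\le16\cdot\pi^2/6.
\]

Take $h_k=\chi^k$ and let $\chi\to\infty$. The $\mu_k$ are eventually strictly decreasing, and $h_k\mu_{k+1}\to0$. For $k<K$, the $k$th factor in \eqref{lower} tends to
\[
(1-p+p\,\mathrm e^{-\ell_k})^{-1}\ge\exp(p\ell_k-\ell_k^2/8).
\]
This inequality is Hoeffding's lemma. It holds because $\ell\mapsto\ln(1-p+p\,\mathrm e^{-\ell})$ has value $0$ and slope $-p$ at zero, and second derivative at most $1/4$. Using $R_\rho\ge1\ge\beta$, $\beta q\ge1$ and $\sum_k\ell_k=\ln c_1$, we obtain
\[
2R_\rho\ge R_\rho+\beta\ge \mathrm e^{-\pi^2/3}c_1^{\,p}\ge \mathrm e^{-\pi^2/3}N^{1+\rho}/968.
\]

\emph{Part 3.} For $J\ge1$ take $K=2J+1$, $c_k=5^{K-k}$ for $1\le k\le K$, and $N_k=h_k=5^J$ for all $k$. Lemma \ref{lem-lift} gives a graph with $N=(2J+2)5^J$ nodes and unit Hessians. For $k\le K-2$, the factor in \eqref{lower} is $(1+\beta)/(\beta+\frac9{25})\ge\frac{25}{17}$. The next factor exceeds one, and $\beta q\ge1$. Hence $T\ge(25/17)^{2J-1}-1$. Since $2\log_5(25/17)>0.479$, this exceeds $N^{0.47}$ for all large $J$.

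\subsection{Proof of Theorem \ref{thm-class}}
Consider the condition
\begin{equation}\label{dd}
a_{ij}\ge\sum\nolimits_{l\ne j}a_{il}\quad\text{for all ordered adjacent pairs }(i,j).
\end{equation}
Apply it to a lightest edge at $i$. It says that $i$ has either one edge, or two edges of equal weight. So \eqref{dd} holds exactly for paths and cycles with equal weights.

\emph{Sufficiency.} Assume \eqref{dd} and let $M(t)=\|e(t)\|_*$. By Lemma \ref{lem-gale}, $M$ is the maximum of finitely many Lipschitz functions $e(S)/c(S)$. At almost every time, $\dot M$ equals the derivative of each function attaining the maximum.

At such a time with $M>0$, choose a maximizing set $S$ of least cardinality. Write $e=\alpha B\bar u$ with $\|\bar u\|_\infty=M$. Since $e(S)=Mc(S)$, every edge with $i\in S$ and $j\notin S$ has $\bar u_{ij}=M$. By \eqref{dd}, $e_i\ge0\ge e_j$ on such an edge. If $e_i=0$, then $e(S\setminus\{i\})=e(S)>0$, while \eqref{dd} gives $c(S\setminus\{i\})\le c(S)$. This contradicts the choice of $S$.

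Thus $x_i>x^*\ge x_j$ on every edge leaving $S$, and $\dot y(S)=-c(S)$. It follows that $\dot M\le-(1-\rho)$ almost everywhere on $\{M>0\}$. Hence $T\le T^*$.

\emph{Necessity.} Suppose that \eqref{dd} fails for $(i,j)$. Let $\bar u$ carry one unit toward $j$ on every edge at $j$, one unit toward $i$ on every other edge at $i$, and nothing elsewhere. Put $\bar e=\alpha B\bar u$. Then $\bar e_j=-c(\{j\})$, $\bar e_i<0$ and $\|\bar e\|_*=1$.

Take $f_l=\frac12h_lx^2-(1+\rho t)\bar e_lx$ for all $l$. Then $e(0)=\bar e$ and $T^*=1/(1-\rho)$. Choose $h_i$ so small that $x_i(0)=\bar e_i/h_i<x_j(0)$. We always have $\dot e_j\le(1-\rho)c(\{j\})$. On an initial interval, edge $\{i,j\}$ carries flow away from $j$, and this bound improves by $2\alpha a_{ij}$. Therefore $e_j(T^*)<0$ and $T>T^*$.

\subsection{Proof of Proposition \ref{prop-psi}}
Let $\gamma=\sup\psi\le1$. If $\gamma=0$, no static instance with $T^*>0$ settles, so assume $\gamma>0$. Take any costs $f_i$ allowed in the definition of $R_\rho$, with signum solution $y$ and settling time $T$.

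The costs $\gamma\varepsilon^{-1}f_i(\varepsilon x,t)$ have optimal gradients $\gamma g$. They satisfy both assumptions, and their minimum time is $\gamma T^*\le T^*$. Let $\gamma y^\varepsilon$ be a solution for these costs with coupling $\psi$. Then $\dot y^\varepsilon=-\alpha Bu^\varepsilon$, where
\[
u_{ij}^\varepsilon\in\gamma^{-1}\psi\big((x_i^\varepsilon-x_j^\varepsilon)/\varepsilon\big),\quad x_i^\varepsilon=\nabla f_i^*(y_i^\varepsilon,t).
\]
Since $\|u^\varepsilon\|_\infty\le1$, there is a sequence $\varepsilon\to0$ along which $y^\varepsilon$ converges locally uniformly and $u^\varepsilon$ converges weakly-$*$. Wherever the limiting states satisfy $x_i\ne x_j$, $u_{ij}^\varepsilon$ converges pointwise to $\sgn(x_i-x_j)$. The limit thus solves \eqref{zgs}, and it equals $y$ by uniqueness.

For every $T'<T$ there is a time $t\ge T'$ with $y(t)\ne g(t)$. Then $y^\varepsilon(t)\ne g(t)$ for small $\varepsilon$ in the sequence. So the ratio for $\psi$ is at least $T'/T^*$, which proves the claim.

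\subsection{Proof of Theorem \ref{thm-look}}
Put $L_k=t_{k+1}-t_k$ and $s=t-t_k$. We first show that the condition
\begin{equation}\label{long}
\|e(t_k)\|_*\le(1-\rho)L_k
\end{equation}
implies
\begin{equation}\label{line}
e(t)=(1-s/L_k)\,e(t_k),\qquad t\in[t_k,t_{k+1}].
\end{equation}
Let $F(y,t)=\sum_if_i^*(y_i,t)$. Every block of $\nabla F(g(t),t)$ equals $x^*(t)$, so this gradient is orthogonal to $\mathcal Z$. Hence $g(t)$ is the unique minimizer of $F(\cdot,t)$ on $\mathcal Z$. The vectors $y,v,w,\eta$ all lie in $\mathcal Z$.

\emph{Step 1: the extrapolation is exact.} For $s>0$ define
\[
E=s\,[F(\eta,t_k)-F(g(t_k),t_k)]\ge0.
\]
Since $v$ is Lipschitz and vanishes at $s=0$, $\eta$ is bounded. So $E\to0$ as $s\to0$. From \eqref{look-eta},
\[
s\dot\eta=L_k\dot v-\eta+y(t_k).
\]
Convexity gives $F(\eta,t_k)-F(g(t_k),t_k)\le\xi^T(\eta-g(t_k))$. Using \eqref{holder} and \eqref{long}, we find that almost everywhere
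\begin{align*}
\dot E&\le\xi^T(\eta-g(t_k))+\xi^T(L_k\dot v-\eta+y(t_k))\\
&=\xi^Te(t_k)-(1-\rho)\alpha L_k\|B^T\xi\|_1\le0.
\end{align*}
Thus $E\equiv0$. It follows that $\eta\equiv g(t_k)$ and $v=-(s/L_k)e(t_k)$.

\emph{Step 2: the drift is cancelled.} Let $\sigma=g(t_k)+w-g(t)\in\mathcal Z$, so that $\sigma(t_k)=0$. By Step 1, $\zeta=\nabla F(g(t)+\sigma,t)$. Taylor's formula gives
\begin{align*}
\Psi(\sigma,t)&:=F(g(t)+\sigma,t)-F(g(t),t)\\
&=\int_0^1(1-r)\,\sigma^T\nabla^2F(g(t)+r\sigma,t)\,\sigma\,dr.
\end{align*}
Hence $\Psi\ge\|\sigma\|^2/(2\bar\theta)$. The maps $\nabla^2F$ and $g$ are locally Lipschitz. So, for bounded $\sigma$ and for $t,t'$ in the epoch, there is a constant $C$ with
\[
|\Psi(\sigma,t')-\Psi(\sigma,t)|\le C\|\sigma\|^2|t'-t|.
\]
Therefore $D(t)=\Psi(\sigma(t),t)$ is Lipschitz, and almost everywhere
\begin{align*}
\dot D&\le\zeta^T\dot\sigma+C\|\sigma\|^2\\
&=-\rho\alpha\|B^T\zeta\|_1-\zeta^T\dot g+C\|\sigma\|^2\le2C\bar\theta D,
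\end{align*}
by \eqref{holder} and Assumption \ref{ass-rho}. Since $D(t_k)=0$, Gr\"onwall's inequality gives $D\equiv0$. Thus $w=g(t)-g(t_k)$ and $e(t)=e(t_k)+v$, which is \eqref{line}.

\emph{Step 3: the first long epoch.} If \eqref{long} holds for some $k$, then $e(t_{k+1})=0$. By induction, \eqref{long} holds in all later epochs and $e$ remains zero. So $T\le t_{k+1}$.

For $k=0$, condition \eqref{long} reads $T^*\le\delta$. This proves the first case of the theorem.

Now let $\delta<T^*$. For $k\ge1$ we have $(1-\rho)L_k=(3+\rho)t_k$. By \eqref{growth}, condition \eqref{long} holds as soon as $t_k\ge T^*/q$. Take the first such $k\ge1$. Either $k=1$ and $t_k=\delta<T^*$, or $t_k=2qt_{k-1}<2T^*$. In both cases
\[
T\le t_{k+1}=2qt_k\le4qT^*=8T^*/(1-\rho).
\]

\end{document}
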